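# Worst-Case Multipath Loss of the Normalized Matched Filter Detector for Periodic Hydroacoustic Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

The normalized matched filter (NMF) compares a correlation coefficient with a threshold fixed by the time-bandwidth product, $N$, and the target false alarm probability. In a multipath channel this coefficient can stay below the threshold at every lag, however strong the signal is. This paper determines the order of the worst-case loss in the squared NMF peak over all channels with $L\le N$ paths. The signal is periodic, there is no Doppler shift, and the gains and delays are arbitrary. For a flat spectrum, such as that of a periodic chirp, the loss has order $\min(L^2,N)$. Every waveform that occupies all $N$ frequency bins has loss at least $L$, and explicit waveforms attain this order. For a power spectrum proportional to $(1-\xi^2)^\alpha$ across the band $-1<\xi<1$ and for $L\le\sqrt N$, the order is $L^{2+2\alpha}$ if $\alpha>-1/2$, $L\log(2L)$ if $\alpha=-1/2$, and $L$ if $-1<\alpha<-1/2$. Hence, at a threshold $x_T$ with $4/N\le x_T^2<1$, a chirp tolerates on the order of $1/x_T$ paths, while the best full-band waveforms tolerate on the order of $1/x_T^2$.

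## 1. Introduction

Sonar and acoustic ranging receivers must detect a known waveform in noise of unknown power. The normalized matched filter (NMF) does so by dividing the correlator output by the norm of the received samples. Diamant [1] developed efficient expressions for its receiver operating characteristic (ROC) when the time-bandwidth product $N$ is large. That analysis assumes one undistorted arrival. The shape of the waveform then plays no role, and the probability of detection tends to one as the signal-to-noise ratio (SNR) grows. In the sea experiment of [1], chirps were detected somewhat less often than predicted at moderate SNR, which was attributed to Doppler shift and unresolved multipath.

In this paper, we ask how far a detection guarantee can be extended to such multipath. For a flat spectrum and $L$ paths at distinct Nyquist delays, the strongest path holds at least $1/L$ of the energy, so the squared NMF peak is at least $1/L$. Unresolved paths can cancel each other, and this argument then gives nothing.

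A detector adapted to multipath is studied in [2]. The results closest to ours concern exponential sums, since the frequency response of an $L$-path channel is a sum of $L$ exponentials. The squared maximum of such a sum on an interval is at most $\pi^2L^2/4$ times its mean square; see [3, Theorem 2.3], which builds on work of Halász, Kós and Denisov. Away from the endpoints the factor is $O(L)$ [4]. Polynomials are limits of these sums and can concentrate near an endpoint, as used in [3] and [5]. The sharp rate of growth outside the interval was recently found in [6]. These inequalities bound individual values of the sum. The NMF requires a lower bound on its correlation with a single exponential, under a weight set by the waveform.

We determine the order of this worst-case correlation in a periodic, Doppler-free model. For $L\le\sqrt N$, the loss is quadratic in $L$ for a flat spectrum and grows faster for a spectrum tapered to zero by a power law. A suitable emphasis of the band edges makes it linear for all $L\le N$, which is optimal among waveforms occupying the whole band. The main step, Theorem 2, strengthens the discrete form of the inequality in [3], up to its constant, by replacing the maximum with the atomic norm and admitting Jacobi weights. The difficult case is that of weights that are large at the edges. There we use an idea from Nevanlinna–Pick theory, that extremal interpolants inherit regularity from the Blaschke product of their nodes; see Monreal Galán and Nicolau [7].

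Section 2 sets up the model. Section 3 proves the bounds on the loss, with one example deferred to Appendix A. Section 4 derives the consequences for the probability of detection, and Section 5 concludes. Table 1 lists the main notation.

| Notation | Explanation |
|---|---|
| $N=WT$ | time-bandwidth product |
| $w_k$ | fraction of the transmitted energy in frequency bin $k$ |
| $L$ | bound on the number of paths |
| $h(k)$ | frequency response of the channel |
| $\rho(h)$ | peak of the NMF in the absence of noise |
| $\Lambda_L(w)$ | worst-case multipath loss |
| $x_T$ | detection threshold |
| $P_{\rm fa},\ P_D$ | false alarm and detection probabilities |

*Table 1: Main notation.*

## 2. System Model

The transmitted signal has period $T$ and bandwidth $W=N/T$, where $N\ge2$. In complex baseband,
$$
s(t)=\sum_{k=0}^{N-1}S_ke^{2\pi ikt/T},\qquad w_k=|S_k|^2,\qquad \sum_kw_k=1 .
$$
The periodic chirp $S_k=N^{-1/2}e^{-i\pi k^2/N}$ has the flat spectrum $w_k=1/N$. The two hypotheses are
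$$
H_0:\ y(t)=n(t),\qquad H_1:\ y(t)=\sum_{j=1}^Lc_js(t-\tau_j)+n(t).
$$
The gains $c_j\in\mathbb C$ and delays $\tau_j\in\mathbb R$ are arbitrary, except that the received signal must be nonzero. The noise samples are independent circular Gaussian variables of variance $\sigma^2$.

Let $\mathbf y$ and $\mathbf s_\tau$ contain the $N$ Nyquist samples of $y(t)$ and $s(t-\tau)$ in one period. The output at lag $\tau$ is
$$
\mathrm{NMF}(\tau)=\frac{|\mathbf s_\tau^*\mathbf y|}{\|\mathbf s_\tau\|\,\|\mathbf y\|}.
$$
Write
$$
h(k)=\sum_{j=1}^Lc_j\zeta_j^k,\qquad \zeta_j=e^{-2\pi i\tau_j/T},\qquad \|h\|_w^2=\sum_{k=0}^{N-1}w_k|h(k)|^2 .
$$
By Parseval's identity, the noiseless peak over all real lags is
$$
\rho(h)=\frac1{\|h\|_w}\max_{|z|=1}\Big|\sum_{k=0}^{N-1}w_kh(k)z^k\Big|. \tag{1}
$$
The quantity of interest is the *multipath loss*
$$
\Lambda_L(w)=\sup_h\rho(h)^{-2},
$$
where the supremum runs over all $L$-path channels. It is nondecreasing in $L$, since gains may vanish.

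For $\alpha>-1$, consider the spectra
$$
w_k^{(\alpha)}\propto(1-\xi_k^2)^\alpha,\qquad \xi_k=1-\frac{2k+1}N .
$$
The spectrum is flat for $\alpha=0$, tapered for $\alpha>0$, and emphasizes the band edges for $\alpha<0$. Throughout, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\alpha$. With $d_k=\min(k+1,N-k)$,
$$
w_k^{(\alpha)}\asymp N^{-1}(d_k/N)^\alpha . \tag{2}
$$

## 3. Multipath Loss Analysis

Define
$$
\Gamma_\alpha(L)=\begin{cases}L^{2+2\alpha},&\alpha>-1/2,\\ L\log(2L),&\alpha=-1/2,\\ L,&-1<\alpha<-1/2.\end{cases}
$$

**Theorem 1.** *Let $\alpha>-1$ and $1\le L\le N$.*

*(a) $\Lambda_L(w^{(\alpha)})\lesssim\Gamma_\alpha(L)$.*

*(b) If $L\le\sqrt N$, then $\Lambda_L(w^{(\alpha)})\gtrsim\Gamma_\alpha(L)$.*

*(c) Every spectrum with all $w_k>0$ satisfies $\Lambda_L(w)\ge L$.*

For $-1<\alpha<-1/2$, the loss therefore has the optimal order $L$ throughout $1\le L\le N$. For the flat spectrum, Parseval's identity gives $\rho^2\ge1/N$. Together with monotonicity in $L$, this yields
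$$
\Lambda_L(w^{(0)})\asymp\min(L^2,N),\qquad 1\le L\le N .
$$

### 3.1. Channels With Large Loss

#### 3.1.1. Arbitrary Waveforms

The response $h(k)=L^{-1}\sum_{j=1}^Le^{2\pi ij(k-a)/L}$ is the indicator of $k\equiv a\pmod L$. By (1), $\rho(h)^2$ is the total weight of this residue class. Every class has positive weight, and some class has weight at most $1/L$. This proves (c), and hence (b) for $\alpha<-1/2$.

#### 3.1.2. Unresolved Paths

As $\zeta\to1$ on the unit circle, $((\zeta^k-1)/(\zeta-1))^l\to k^l$. Thus every polynomial $p(k)$ of degree less than $L$ is a limit of $L$-path responses whose delay spread tends to zero. By continuity, $\Lambda_L(w)\ge\rho(p)^{-2}$ whenever $\|p\|_w>0$.

For positive integers $m$ and $r$, take the Jackson kernel
$$
p(k)=\Big(\frac{\sin m\phi}{m\sin\phi}\Big)^{2r},\qquad \sin^2\phi=\frac kN .
$$
This is a polynomial in $k$ of degree $r(m-1)$. Expanding $|\sum_{a=1}^me^{2ia\phi}|^2$ gives
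$$
\Big(\frac{\sin m\phi}{m\sin\phi}\Big)^2=1-\frac2{m^2}\sum_{a,a'=1}^m\sin^2\big((a-a')\phi\big)\ge1-\frac{m^2}3\sin^2\phi .
$$
Hence, with $\beta=N/m^2$,
$$
\Big(1-\frac k{3\beta}\Big)_+^r\le p(k)\le\min\{1,(\beta/k)^r\}. \tag{3}
$$
Since $p\ge0$ in the band, the maximum in (1) is attained at $z=1$.

Let $L\le\sqrt N$, $r=\lceil\alpha+2\rceil$ and $m=\lfloor(L-1)/r\rfloor+1$. Then $L/r\le m\le L$ and $1\le\beta\le N$. By (2) and (3),
$$
\sum_kw_k^{(\alpha)}p(k)\lesssim(\beta/N)^{1+\alpha},\qquad
\sum_kw_k^{(\alpha)}p(k)^2\gtrsim\sum_{k<\beta/2}w_k^{(\alpha)}\gtrsim(\beta/N)^{1+\alpha}.
$$
In the first sum, the bins $k\ge N/2$ contribute at most $(2\beta/N)^r$. It follows that $\rho(p)^{-2}\gtrsim L^{2+2\alpha}$, which proves (b) for $\alpha>-1/2$. The case $\alpha=-1/2$ is treated in Appendix A.

For the flat spectrum, the constants can be made explicit. Take $r=2$ and any $m\ge2$. By (3), $\sum_k p(k)\le1+2\beta$. Since $3\beta<N$, convexity of $(1-k/(3\beta))_+^4$ gives $\sum_k p(k)^2\ge\frac12+\frac35\beta$. Therefore
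$$
\frac1{\Lambda_{2m-1}(w^{(0)})}\le\frac{(1+2\beta)^2}{N(\frac12+\frac35\beta)}\le\frac2N+\frac{20}{3m^2}. \tag{4}
$$

### 3.2. A Bound for All Channels

For a polynomial $F(z)=\sum F_kz^k$, let $\|F\|_\infty$ be its maximum modulus on the unit circle, and put
$$
\langle F,h\rangle=\sum_kF_kh(k)=\sum_jc_jF(\zeta_j).
$$

**Theorem 2.** *Let $\alpha>-1$ and $1\le L\le N$. For every $L$-path response $h$ and every polynomial $F$ of degree less than $N$,*
$$
|\langle F,h\rangle|\lesssim\sqrt{\Gamma_\alpha(L)}\,\|F\|_\infty\|h\|_{w^{(\alpha)}} .
$$

By duality, this bounds the atomic norm of $h$. That is the least total gain $\sum|c_j|$ of a channel, with any number of paths, that has the same response in the band.

Theorem 1(a) follows by taking $F_k=w_k\overline{h(k)}$, for which $\langle F,h\rangle=\|h\|_w^2$ and $\|F\|_\infty=\rho(h)\|h\|_w$. The same choice gives $\Lambda_L(w)\lesssim\Gamma_\alpha(L)/c$ whenever $w_k\ge c\,w_k^{(\alpha)}$ for all $k$, with $c>0$.

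The pairing is unchanged when we subtract from $F$ a polynomial that vanishes at all $\zeta_j$. Lemmas 1 and 2 let us do so in a way that leaves small coefficients near the band edge. Lemma 3 handles the interior of the band.

#### 3.2.1. An Annihilating Filter

**Lemma 1.** *Let $|\zeta_1|=\dots=|\zeta_L|=1$ and let $M$ be a positive integer. There are a polynomial $\Phi$ of degree at most $M$, vanishing at every $\zeta_j$, and a function $U$ analytic in the unit disc, such that*
$$
\|\Phi\|_\infty\lesssim1,\qquad |U(z)|\lesssim1\quad\text{for } |z|\le e^{-1/M}.
$$
*Moreover, $\Omega=\Phi U$ satisfies $|\Omega|\le1$ in the disc and, for $1/M\le\delta\le1$,*
$$
\int_0^{2\pi}\big(1-|\Omega(e^{-\delta+it})|^2\big)^2dt\lesssim\min\Big\{L\sqrt{\frac\delta M},\ \frac{L^4}{M^2\delta}\Big\}. \tag{5}
$$

*Proof.* Fix a smooth positive function on the unit circle that is at least $|1-z|$ and equals $|1-z|$ where $\operatorname{Re}z\le0$. Let $q$ be the outer function with this modulus. It is smooth and has no zeros on the closed disc. Set
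$$
C_0=1+2\max_t\Big|\frac d{dt}\arg q(e^{it})\Big|,\qquad \varepsilon=\frac1{12C_0}.
$$
If $3L>\varepsilon M$, the right side of (5) is $\gtrsim1$, and we take $\Phi=U=0$. Assume now that $3L\le\varepsilon M$, and write $\zeta_j=e^{it_j}$.

*Step 1: a scale for each path.* We use the Poisson kernel
$$
P_\delta(t)=\frac{1-e^{-2\delta}}{|1-e^{-\delta+it}|^2}=\sum_{l\in\mathbb Z}\frac{2\delta}{\delta^2+(t+2\pi l)^2}.
$$
Convolutions are taken with respect to $dt/2\pi$, so that $P_\delta*P_{\delta'}=P_{\delta+\delta'}$. Distances between angles are taken modulo $2\pi$. The series shows that

1. $P_\delta(t')\le3P_\delta(t)$ if $|t-t'|\le\delta$;
2. $\frac12P_\delta\le P_{\delta'}\le2P_\delta$ if $\delta/2\le\delta'\le2\delta$;
3. $P_{\delta/2}(t)\le P_\delta(t)$ if $|t|\ge\delta$.

For scales $\delta_1,\dots,\delta_L$, put $V(t)=\sum_jP_{\delta_j}(t-t_j)$. Start with all $\delta_j=1$ and all indices active. In each round, retire every active index with $V(t_j)\ge\varepsilon M$, and then halve the common scale $\delta$ of the remaining active indices. The process ends because $P_\delta(0)\ge2/\delta$.

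Initially $V\le3L\le\varepsilon M$. By property 3, a round can increase $V(t)$ only if some halved index has $|t-t_j|<\delta$. In that case, property 1 gives $V(t)\le3V(t_j)<3\varepsilon M$ before the halving, since all scales are at least $\delta$. Property 2 then gives $V(t)<6\varepsilon M$ afterwards. Hence the final scales, which we fix from now on, satisfy
$$
V\le6\varepsilon M . \tag{6}
$$

When index $j$ retired, each index $l$ had scale $\max(\delta_l,\delta_j)$. By property 2,
$$
(P_{\delta_j}*V)(t_j)=\sum_lP_{\delta_l+\delta_j}(t_j-t_l)\ge\varepsilon M/2 .
$$
By property 1, $P_{\delta_j}*V\ge\varepsilon M/6$ on the arc $A_j=\{t:|t-t_j|\le\delta_j\}$. Let $I$ range over the connected components of $\bigcup_jA_j$. Since $\int V=2\pi L$, the weak-type inequality for the radial maximal function [8, Chapter I] gives the first bound in
$$
\sum_I|I|\lesssim\frac LM,\qquad \sum_{j:\,A_j\subset I}\delta_j\lesssim M|I|^2 . \tag{7}
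$$
For the second bound, note that $\int_{A_j}P_{\delta_j}(t-t_j)\,dt\ge\pi$. By (6), there are $\lesssim M|I|$ indices with $A_j\subset I$, and each has $\delta_j\le|I|$.

*Step 2: the function $\Omega$.* Put $r_j=e^{-\delta_j}$ and
$$
b(z)=\frac{1-z}{q(z)},\qquad \varphi_j(z)=\frac{\bar\zeta_jz-r_j}{1-r_j\bar\zeta_jz},\qquad \Omega=\prod_jb\circ\varphi_j .
$$
Then $|\Omega|\le1$. We have $\varphi_j(\zeta_j)=1$, and the derivative of $\arg\varphi_j(e^{it})$ is $P_{\delta_j}(t-t_j)$. Thus the image of $A_j$ covers the right half of the circle. Consequently, $u_j(t)=-\log|b(\varphi_j(e^{it}))|$ is nonnegative and supported in $A_j$.

Since $1-\varphi_j=(1+r_j)(1-\bar\zeta_jz)/(1-r_j\bar\zeta_jz)$,
$$
\Omega(z)=\frac{\prod_j(1-\bar\zeta_jz)}{Q(z)},\qquad Q(z)=\prod_j\frac{(1-r_j\bar\zeta_jz)\,q(\varphi_j(z))}{1+r_j}. \tag{8}
$$
Each factor of $Q$ is smooth and has no zeros on the closed disc. Hence $-\log|b\circ\varphi_j|$ is the Poisson integral of $u_j$. In particular, the mean of $u_j$ is $-\log|b(-r_j)|\lesssim\delta_j$, because $|b(-1)|=1$.

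Let $u_I=\sum_{j:\,A_j\subset I}u_j$ and $u=\sum_Iu_I$. By (7), $\|u_I\|_1\lesssim M|I|^2$ and $\|u\|_1\lesssim L^2/M$. Also,
$$
1-|\Omega(e^{-\delta+it})|^2\le\min\{1,2(P_\delta*u)(t)\}\le\sum_I\min\{1,2(P_\delta*u_I)(t)\}.
$$
At distance $d$ from $I$, we have $P_\delta*u_I\lesssim\delta M|I|^2/d^2$. As $M\delta\ge1$, the term belonging to $I$ has integral $\lesssim|I|\sqrt{M\delta}$. Summing over $I$ gives the first bound in (5). The second follows from $\|P_\delta*u\|_2^2\lesssim\|u\|_1^2/\delta$.

*Step 3: the polynomial.* We replace a logarithmic potential by unit masses at centers of mass, a standard device in potential theory [9]. Put
$$
\omega(t)=M-L+2\frac d{dt}\arg Q(e^{it}).
$$
Its mean is $M-L$. Since $2\frac d{dt}\arg(1-r_j\bar\zeta_je^{it})=1-P_{\delta_j}(t-t_j)$, equations (6) and (8) give $|\omega-M|\le C_0V\le M/2$. Expanding $\log Q$ and $\log(1-ze^{-it})$ in Taylor series shows that
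$$
-\log\Big|\frac{Q(z)}{Q(0)}\Big|=\int_0^{2\pi}\log|1-ze^{-it}|\,\omega(t)\frac{dt}{2\pi},\qquad |z|<1 . \tag{9}
$$

Divide $[0,2\pi]$ into $M-L$ intervals $J$ of unit mass for $\omega\,dt/2\pi$. Each has length $\asymp1/M$. Let $t_J$ be the center of mass of $J$, and put $R(z)=\prod_J(1-ze^{-it_J})$.

For $|z|\le e^{-1/M}$, the second derivative in $t$ of $\log|1-ze^{-it}|$ has modulus $\lesssim(M^{-1}+|t-\arg z|)^{-2}$. Expand this logarithm about $t_J$ on each interval in (9). The linear terms integrate to zero, so
$$
\left|\log\Big|\frac{R(z)Q(z)}{Q(0)}\Big|\right|\lesssim\sum_J\frac1{(1+M\operatorname{dist}(\arg z,J))^2}\lesssim1 .
$$
Set $\Phi=R\prod_j(1-\bar\zeta_jz)/Q(0)$ and $U=Q(0)/(RQ)$. Then $\Phi U=\Omega$, and $|U|\asymp1$ for $|z|\le e^{-1/M}$. Thus $|\Phi|\lesssim1$ there. As $\Phi$ has degree $M$, its maximum on the unit circle is larger by a factor of at most $e$. ∎

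#### 3.2.2. Division With a Slowly Varying Remainder

The next lemma is a pointwise form of the inheritance principle studied in [7]. Its proof uses two classical results [8, Section I.2]. By Pick's theorem, the values at $m$ distinct points of the disc of an analytic function bounded by one are also taken by a Blaschke product of degree at most $m$. By Carathéodory's theorem, every such function is a locally uniform limit of finite Blaschke products.

**Lemma 2.** *Let $F$ and $\Omega$ be analytic in the unit disc, with $|F|\le1/2$ and $|\Omega|\le1$. Then $F=B+\Omega G$, where $B$ and $G$ are analytic and*
$$
|B|\le1,\qquad |G|\le\tfrac32,\qquad 1-|B|^2\le3(1-|\Omega|^2).
$$

*Proof.* First let $\Omega$ be a finite Blaschke product with $m$ simple zeros. Choose a Blaschke product $B$ of degree at most $m$ that agrees with $F$ at these zeros. Then $G=(F-B)/\Omega$ is analytic and bounded by $3/2$.

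In the Hardy space $H^2$, let $\Pi_\Omega$ and $\Pi_B$ be the orthogonal projections onto $\mathcal K_\Omega=(\Omega H^2)^\perp$ and $\mathcal K_B=(BH^2)^\perp$. These spaces have dimensions $m$ and at most $m$, respectively. Let $T_g$ denote multiplication by $g$. For $f\in\mathcal K_\Omega$ we have $T_B^*f=T_F^*f$, and so
$$
\|\Pi_Bf\|^2=\|f\|^2-\|T_B^*f\|^2\ge\tfrac34\|f\|^2 .
$$
Thus $\Pi_B:\mathcal K_\Omega\to\mathcal K_B$ is injective and, by dimension, bijective. Its adjoint has the same singular values, which gives $\|\Pi_\Omega g\|^2\ge\frac34\|g\|^2$ for all $g\in\mathcal K_B$.

Let $e_z(v)=1/(1-\bar zv)$, and take $g=\Pi_Be_z=(1-\overline{B(z)}B)e_z$. Multiplication by a bounded analytic function preserves $\Omega H^2$. Hence
$$
\Pi_\Omega g=\Pi_\Omega\big[(1-\overline{B(z)}F)\,\Pi_\Omega e_z\big],
$$
and therefore
$$
\frac{1-|B(z)|^2}{1-|z|^2}=\|g\|^2\le\frac43\cdot\frac94\|\Pi_\Omega e_z\|^2=3\,\frac{1-|\Omega(z)|^2}{1-|z|^2}.
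$$

For general $\Omega$, approximate by finite Blaschke products, perturbed to have simple zeros. The corresponding functions $B$ and $G$ are uniformly bounded. A locally uniformly convergent subsequence gives the claim. ∎

#### 3.2.3. The Interior of the Band

The following dimension count is a discrete counterpart of the interior inequality of [4].

**Lemma 3.** *Let $h$ be an $L$-path response, $m$ a positive integer, and $E$ a polynomial with $E_k=0$ outside $[a,a']$. Then*
$$
|\langle E,h\rangle|^2\le\frac Lm\|E\|_\infty^2\sum_{a-m<k<a'+m}|h(k)|^2 .
$$

*Proof.* The orthogonal projection onto the span of the vectors $(\zeta_j^l)_{0\le l<m}$ has trace at most $L$. Hence some row $(v_l)$ of its matrix, say row $l_0$, satisfies $\sum|v_l|^2\le L/m$. Every shift of $h$, restricted to $0\le l<m$, lies in this span. Thus $h(k)=\sum_lv_lh(k-l_0+l)$ for all $k$.

After substitution, $\langle E,h\rangle$ becomes the pairing of $h$ with the coefficients of $z^{-l_0}E(z)\sum_lv_lz^l$. These are supported in $(a-m,a'+m)$ and have $\ell^2$ norm at most $\|E\|_\infty\sqrt{L/m}$. The Cauchy–Schwarz inequality completes the proof. ∎

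#### 3.2.4. Proof of Theorem 2

Write $w=w^{(\alpha)}$. For $N<100$ the claim follows from the Cauchy–Schwarz inequality, so let $N\ge100$. We first treat $-1<\alpha\le0$.

Let $g$ be a fixed smooth function of compact support. Multiplying the $k$th Taylor coefficient of a bounded analytic function by $g(k/M)$ increases its supremum norm by at most a constant factor, uniformly in $M$. Indeed, Fourier inversion writes this operation as an integral of rotations against $\hat g$.

Using such a cutoff at scale $N$, split $F$ into two polynomials with coefficients in $k\le2N/3$ and $k\ge N/3$. The reflection $k\mapsto N-1-k$ preserves both $w$ and the class of $L$-path responses. We may therefore assume that $\deg F\le2N/3$ and $\|F\|_\infty=1/2$.

Apply Lemma 1 with $M=\lfloor N/4\rfloor$, and then Lemma 2. Choose $|\gamma|=1$ so that $|B(0)-\gamma\Omega(0)|=\big||B(0)|-|\Omega(0)|\big|$. Then
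$$
F=D+\Phi H,\qquad D=B-\gamma\Omega,\qquad H=U(G+\gamma).
$$
Here $|D|\le2$ in the disc, and $|H|\lesssim1$ for $|z|\le e^{-1/M}$. The Schwarz–Pick lemma, applied to $B$ and $\Omega$, gives
$$
|D'(z)|\le4\,\frac{1-|\Omega(z)|^2}{1-|z|^2}.
$$
Parseval's identity on $|z|=e^{-1/K}$ and (5) now yield, for $1\le K\le M$,
$$
\sum_{K\le k<2K}|D_k|^2\lesssim\min\Big\{\frac L{\sqrt{NK}},\ \frac{L^4K}{N^2}\Big\}. \tag{10}
$$
We also have $|D_0|\le3(1-|\Omega(0)|^2)$. By the Schwarz–Pick lemma, this is $\lesssim1-|\Omega(z)|^2$ on $|z|=e^{-1}$. Thus $|D_0|^2$ can be included in the block $K=1$ of (10).

Fix a smooth function $0\le\chi\le1$ of compact support that equals one on $[0,1/2]$ and zero on $[1,\infty)$. Form $\tilde D$ and $\tilde H$ by multiplying the coefficients of $D$ and $H$ by $\chi(k/M)$. Both are polynomials of degree less than $M$ and supremum norm $\lesssim1$. For $\tilde H$, this follows by applying the cutoff $\chi(x)e^x$ to $H(e^{-1/M}z)$. Hence
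$$
E=F-\tilde D-\Phi\tilde H=(D-\tilde D)+\Phi(H-\tilde H)
$$
has $\|E\|_\infty\lesssim1$, and its coefficients are supported in $M/2<k\le2N/3$. Since $\Phi(\zeta_j)=0$ for every $j$,
$$
\langle F,h\rangle=\langle\tilde D,h\rangle+\langle E,h\rangle .
$$

Lemma 3 with $m=\lfloor N/16\rfloor$ involves only bins with $w_k\asymp1/N$. It gives $|\langle E,h\rangle|^2\lesssim L\|h\|_w^2$. For the other term, the Cauchy–Schwarz inequality, (2) and (10) give
$$
\frac{|\langle\tilde D,h\rangle|^2}{\|h\|_w^2}\le\sum_{k<M}\frac{|D_k|^2}{w_k}\lesssim\sum_xx^{-\alpha}\min\{Lx^{-1/2},L^4x\},
$$
where $x\le1$ runs through $1/N,2/N,4/N,\dots$. The terms with $x\le L^{-2}$ add up to $\lesssim L^{2+2\alpha}\lesssim\Gamma_\alpha(L)$. The others add up to
$$
L\sum_{L^{-2}<x\le1}x^{-\alpha-1/2}\lesssim\Gamma_\alpha(L).
$$
This proves the theorem for $\alpha\le0$.

Now let $\alpha>0$. The case $\alpha=0$ with $F=z^k$ gives $|h(k)|^2\le CL^2N^{-1}\sum_l|h(l)|^2$, where $C$ is absolute. The bins with $d_k\le N/(4CL^2)$ therefore hold at most half of $\sum_l|h(l)|^2$. All other bins have $w_k\gtrsim N^{-1}L^{-2\alpha}$. Thus $\|h\|_{w^{(0)}}\lesssim L^\alpha\|h\|_w$, and the claim follows from the case $\alpha=0$. ∎

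## 4. Performance Evaluation

Under $H_0$, the squared NMF at a fixed lag has the $\mathrm{Beta}(1,N-1)$ distribution for every waveform. The false alarm probability per lag is thus $P_{\rm fa}=(1-x_T^2)^{N-1}$, and reshaping the spectrum requires no change of threshold.

Let $P_D$ be the probability under $H_1$ that $\max_\tau\mathrm{NMF}(\tau)>x_T$, and let $\mathcal E=N\|h\|_w^2$ be the received signal energy. For a fixed channel, as $\mathcal E/\sigma^2\to\infty$, the vector $\mathbf y/\|\mathbf y\|$ converges in probability to its noiseless value. Hence $P_D\to1$ if $\rho(h)>x_T$, and $P_D\to0$ if $\rho(h)<x_T$. Let $L^*(w)$ be the largest $L\le N$ for which $P_D\to1$ on every $L$-path channel.

**Corollary.** *Let $4/N\le x_T^2<1$. Then*
$$
L^*(w^{(0)})\asymp x_T^{-1},\qquad L^*(w^{(\alpha)})\asymp x_T^{-2}\quad\text{for } -1<\alpha<-1/2 .
$$
*Every spectrum with all $w_k>0$ has $L^*(w)\le x_T^{-2}$.*

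*Proof.* A single path has $\rho=1$, so $L^*\ge1$. The lower bounds then follow from Theorem 1(a), and the bound $x_T^{-2}$ follows from Theorem 1(c). For $m=\lceil4/x_T\rceil$, the right side of (4) is less than $x_T^2$. Hence $L^*(w^{(0)})\le2m-2\le8/x_T$. ∎

For fixed $P_{\rm fa}$, we have $x_T^2\sim\log(1/P_{\rm fa})/N$ as $N\to\infty$. At the target $P_{\rm fa}=10^{-4}$ of [1], the number of tolerated paths therefore has order $\sqrt N$ for the chirp and order $N$ for a spectrum such as $w^{(-3/4)}$.

As a numerical example, take $N=1000$, for which $x_T^2\approx0.009177$. The chirp is detected at high SNR through any 108 paths at distinct Nyquist delays. By (4) with $m=31$, there are 61 paths, with arbitrarily small delay spread, for which $\rho^2<0.00894$. On this channel $P_D$ tends to zero as the SNR grows.

There is also a guarantee at finite SNR. Suppose that $\Lambda_L(w)\le1/(4x_T^2)$, so that $\rho(h)\ge2x_T$. Let $\mathbf n$ be the noise vector and $n_0$ its component along the unit template at the best noiseless lag. A miss implies
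$$
\rho(h)\sqrt{\mathcal E}-|n_0|\le x_T(\sqrt{\mathcal E}+\|\mathbf n\|),
$$
and hence $|n_0|+x_T\|\mathbf n\|\ge\rho(h)\sqrt{\mathcal E}/2$. The left side of this last inequality has second moment at most $2\sigma^2(1+Nx_T^2)$. By Markov's inequality, every $L$-path channel satisfies
$$
1-P_D\le8\,\Lambda_L(w)\,(1+Nx_T^2)\,\frac{\sigma^2}{\mathcal E}.
$$

## 5. Conclusions

This paper determined how far the detection guarantee of the NMF extends to multipath in a periodic, Doppler-free model. The worst-case loss of a chirp has order $\min(L^2,N)$. No full-band waveform has loss below $L$, and the spectra $w^{(\alpha)}$ with $-1<\alpha<-1/2$ attain this order with the same detector and threshold. The transition occurs at the arcsine spectrum, whose loss has order $L\log(2L)$ for $L\le\sqrt N$.

These are worst-case statements, and the constants have not been optimized. The unresolved examples rely on strong cancellation between paths, and the SNR refers to the energy that survives this cancellation. We do not claim that such channels caused the misses reported in [1].

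## Appendix A. The Arcsine Spectrum

We prove Theorem 1(b) for $\alpha=-1/2$. By part (c), we may assume that $L$ is large. Put $\ell=L-2$ and $\nu=\ell+\frac12$, and define $\theta=\theta(k)\in(0,\pi)$ by $\cos\theta=\xi_k$. Then $w_k=c_N/(N\sin\theta)$ with $c_N\asymp1$. With $\mathcal L_\ell$ the Legendre polynomial, take
$$
p(k)=\sqrt\ell\,\xi_k\,\mathcal L_\ell(\xi_k),
$$
which has degree $L-1$. By Section 3.1.2, it suffices to show that
$$
\|p\|_w^2\gtrsim\log\ell,\qquad \max_{|t|\le\pi}\Big|\sum_kw_kp(k)e^{itk}\Big|\lesssim\ell^{-1/2}. \tag{A.1}
$$
By symmetry, we consider only $\theta\le\pi/2$. We have $|p|\le\sqrt\ell$. By [10, Theorem 8.21.13], for $1/\ell\le\theta\le\pi/2$,
$$
p(k)=\sqrt{\frac2\pi}\,\frac{\cos\theta}{\sqrt{\sin\theta}}\cos\Big(\nu\theta-\frac\pi4\Big)+O(\ell^{-1}\theta^{-3/2}). \tag{A.2}
$$
Since $N\ge(\ell+2)^2$, the derivative $\nu\theta'(k)=2\nu/(N\sin\theta)$ is decreasing and less than $2$ in this range. Also, for $a\ge1/\ell$, the bins with $\theta\le a$ have total weight $\lesssim a$.

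We use three estimates of van der Corput for a real phase $f$ on an interval [11, Lemmas 4.2, 4.4 and 4.8].

- If $f'$ is monotone and $|f'|\ge\lambda>0$, then $|\int e^{if}|\lesssim\lambda^{-1}$.
- If $|f''|\ge\lambda>0$, then $|\int e^{if}|\lesssim\lambda^{-1/2}$.
- If $f'$ is monotone and $|f'|\le6$, then the sum of $e^{if(k)}$ over the integers in the interval differs from $\int e^{if}$ by $O(1)$.

By partial integration, a nonnegative monotone amplitude multiplies each bound by at most a constant times its maximum.

*The energy.* Square (A.2) and sum over $1/\ell\le\theta\le\pi/2$. On dyadic ranges of $\theta$, the error terms add up to $O(1)$. The main term is
$$
\frac{c_N}{\pi N}\sum_k\cot^2\theta\,(1+\sin2\nu\theta).
$$
Its non-oscillating part is $\gtrsim\log\ell$, since $N\sin^2\theta\asymp k+1$. In the oscillating part, the amplitude is $\lesssim\ell^2/N\le1$ and the phase has derivative less than $4$ in $k$. Up to $O(1)$, this part is therefore a bounded multiple of
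$$
\int_{1/\ell}^{\pi/2}\frac{\cos^2\theta}{\sin\theta}\sin2\nu\theta\,d\theta,
$$
which is $O(1)$ by the first estimate. This proves the first bound in (A.1).

*The peak.* The bins with $\theta<1/\ell$ contribute $\lesssim\ell^{-1/2}$, and so does the error term of (A.2). The main term consists of two sums with phases $tk\pm\nu\theta(k)$, whose derivatives have modulus at most $\pi+2$. Their amplitude is decreasing and $\lesssim\ell^{3/2}/N\le\ell^{-1/2}$. Up to $O(\ell^{-1/2})$, they are bounded multiples of
$$
\int_{1/\ell}^{\pi/2}\frac{\cos\theta}{\sqrt{\sin\theta}}\,e^{i(\pm\nu\theta-\mu\cos\theta)}\,d\theta,\qquad \mu=\frac{Nt}2 .
$$
The derivative of the phase, $\pm\nu+\mu\sin\theta$, is monotone. Outside the interval on which $\nu/2\le|\mu|\sin\theta\le2\nu$, its modulus is at least $\nu/2$. The amplitude is $\lesssim\sqrt\ell$, so the contribution from outside this interval is $\lesssim\ell^{-1/2}$.

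On the interval itself, the amplitude is $\lesssim\sqrt{|\mu|/\ell}\,\cos\theta$, and the second derivative of the phase has modulus $|\mu|\cos\theta$. By the second estimate, the part with $2^{-j-1}<\cos\theta\le2^{-j}$ contributes $\lesssim2^{-j/2}\ell^{-1/2}$. Summing over $j\ge0$ proves the second bound in (A.1). ∎
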